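# Universal Approximation in a Uniform Two-Dimensional Periodic Kerr Medium Programmed by Its Initial Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a self-learning machine based on Hamiltonian echoes, the learning parameters may be waves that travel through the same device as the data. We ask whether the device then needs any internal structure. For the classical, lossless cubic Schrödinger equation on a periodic square, it does not. Fix any nonzero Kerr coefficient, an interaction time, finitely many independent input and detector modes, and an arbitrarily small open region. We prove that one wave, initially confined to that region, can make the detector amplitudes approximate any prescribed smooth function of the inputs on a bounded set, together with finitely many derivatives. The medium can therefore emulate any smooth neural network. In its gradient-descent limit, Hamiltonian Echo Backpropagation then reproduces any fixed number of bounded training steps of that network. This is an existence result, with no useful bound on the power or bandwidth required.

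## I. Introduction

A physical learning machine usually resembles the network it replaces. Waveguides provide the connections, nonlinear elements provide the neurons, and tunable components hold the weights. Its expressive power is inferred from this resemblance.

Hamiltonian Echo Backpropagation (HEB), introduced by López-Pastor and Marquardt [1], makes the resemblance unnecessary for training. It applies to any time-reversible Hamiltonian, and the parameters can simply be initial values of a field. In the cavity array of their Appendix D, data and parameters occupy identical Kerr resonators, and the array learns XOR. This raises a question about what such a machine can represent. *If the medium is uniform, and all we may choose is some extra light injected alongside the data, which functions can we obtain?*

One might expect severe restrictions. The equation has no adjustable coefficients, interactions cannot be switched off, and the extra light is itself scattered by the data.

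In this work we show that, for an ideal two-dimensional Kerr medium with periodic boundaries, every continuous function on a bounded closed set of inputs can be approximated. Groups of weak waves can behave as multilevel atoms driven by the data. A suitable mixture of these atoms acts as a feedback controller, which reads the input and then steers it.

We first define the machine and discuss earlier work. We then state the result, construct the controller, and justify the construction in the full wave equation. Finally, we turn to training and to cavity arrays.

## II. Machines programmed by their initial state

### Definitions

The nonlinear core is the equation

$$
i\partial_t\Psi=-\nabla^2\Psi+g|\Psi|^2\Psi,\qquad \mathbf r\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2, \tag{1}
$$

with real $g\ne0$ of either sign. It is Hamiltonian and time-reversible. We write $\langle\xi,\Psi\rangle$ for the spatial average of $\bar\xi\Psi$, and a hat for Fourier coefficients.

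The input $x$ ranges over a closed ball $X\subset\mathbb R^N$. It is encoded in smooth modes $\phi_1,\dots,\phi_N$, which are linearly independent over $\mathbb R$. The initial field is

$$
\Psi(0)=\Psi_{\rm in}(x)+\Theta,\qquad \Psi_{\rm in}(x)=\sum_jx_j\phi_j. \tag{2}
$$

We call $\Theta$ the *program*. It must not depend on $x$. The outputs are the amplitudes $\langle\xi_l,\Psi(T)\rangle$ in finitely many detector modes $\xi_l\in L^2(\mathbb T^2)$. The input modes, the detectors and the time $T$ are all fixed before the task is known.

### Earlier approaches

Waves can compute by propagating through a trained inhomogeneous medium [2]. For a uniform medium, Marcucci, Pierangeli and Conti [3] studied the nonlinear Schrödinger equation as a reservoir, with the task fitted by an external linear readout. Closest to our setting is the experiment of Oguz et al. [4], who programmed a nonlinear multimode fiber by shaping the incoming light. They demonstrated all-optical classification, but did not give an approximation theorem.

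Janzing [5] called a system *physically universal* if every operation on a region can be produced by initializing its complement. Specially designed discrete systems have this property [6,7]. Our result is an analogue for Eq. (1), with the final state tested by finitely many detectors. Tao [8] proved a different kind of universality for nonlinear wave equations, in which the potential and the embedding of the simulated system are constructed for the purpose.

For Eq. (1) itself, Sarychev [9] proved controllability by an external source that depends on the initial state. Christ [10] used high frequencies to produce prescribed forces on low frequencies in a related equation. In our problem there is no source, and one program must serve every input.

We borrow three tools. Designing four-wave resonances as rectangles goes back to the work of Colliander et al. on energy cascades [11] (see [12] for a recent continuation). Averaging with absolutely summable Fourier series follows Carles, Dumas and Sparber [13]. Approximating causal functionals by bilinear systems is due to Fliess and Sussmann [14]. What we add is a way to realize such functionals inside Eq. (1), with negligible unwanted back-action and with a localized program. We know of no earlier universal approximation theorem for this equation with fixed encoding and readout.

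## III. Overview of the construction

### A. Main result

**Theorem.** *Fix $g\ne0$, $T>0$, the ball $X$, the input and detector modes, and a nonempty open set $\mathcal O\subset\mathbb T^2$. Let $u(x,t,\mathbf r)$ be any smooth function on $X\times[0,T]\times\mathbb T^2$ with $u(x,0,\cdot)=\Psi_{\rm in}(x)$.*

*For every integer $s\ge0$ and every $\delta>0$, there are a smooth program $\Theta$ supported in $\mathcal O$ and a constant $\omega\in(2\pi/T)\mathbb Z$ with the following property. For all $x\in X$ the solution of Eqs. (1) and (2) exists on $[0,T]$, and*

$$
\max_l\ \sup_{0\le t\le T}\ \big\|\langle\xi_l,\;e^{i\omega t}\Psi(t)-u(t)\rangle\big\|_{C^s(X)}<\delta. \tag{3}
$$

Thus the entire history of the detector amplitudes can be prescribed, up to a known phase that equals one at time $T$. The prescribed motion need not be Hamiltonian or invertible.

### B. Basic steps

1. **Artificial atoms.** A chain of waves forms the levels of an atom. Four-wave mixing with the signal and with auxiliary carriers drives transitions between neighboring levels.
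2. **Linear superposition.** We use many copies with weakly occupied levels. Their force on the signal is then linear in the density matrix of the ensemble, and equal level populations contribute nothing.
3. **Reading, then writing.** A coherence between the two ends of a chain produces a time-ordered nonlinear response. Combinations of these responses read the signal at early times and exert a force only later.
4. **Localization.** Confining the waves to $\mathcal O$ creates sidebands, each of which forms another chain. We choose envelopes that break every sideband chain.
5. **Separation.** We place the wave vectors so that all unintended processes are far from resonance.

## IV. Waves as a feedback controller

### A. Dynamical variables

We treat all inputs at once by letting amplitudes take values in $\mathcal A=C^s(X;\mathbb C)$. With the norm $\sum_{|\gamma|\le s}\sup|\partial^\gamma f|/\gamma!$, this is a commutative Banach algebra, and conjugation is an isometry. Fields belong to $\mathcal W=\ell^1(\mathbb Z^2;\mathcal A)$. Paths carry the supremum norm on $[0,T]$.

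Let $P(x)=\langle\Psi(0),\Psi(0)\rangle$ be the conserved power, and write

$$
\Psi=e^{-2igPt}\sum_kc_k(t)\,e^{i(k\cdot\mathbf r-|k|^2t)}.
$$

Equation (1) becomes $i\dot c=\mathcal N_t(c)$, where

$$
\mathcal N_t(c)_k=g\!\!\sum_{\substack{k_1-k_2+k_3=k\\k_2\ne k_1,k_3}}\!\!e^{i\Omega t}c_{k_1}\bar c_{k_2}c_{k_3}-g|c_k|^2c_k,
\qquad \Omega=2(k_1-k_2)\cdot(k_3-k_2). \tag{4}
$$

A term of the sum is resonant precisely when its four wave vectors form a rectangle. The map $\mathcal N_t$ is Lipschitz on bounded subsets of $\mathcal W$, uniformly in $t$. In particular, sufficiently small data give solutions on $[0,T]$.

We will repeatedly use Gronwall's inequality in the following form. Let $\mathcal G$ be a map of paths with

$$
\|\mathcal G[y](t)-\mathcal G[y'](t)\|\le\Lambda\sup_{t'\le t}\|y(t')-y'(t')\|
$$

for paths of norm at most $b+1$. Suppose that $\|y\|\le b$, that $y=y_0+\int_0^t\mathcal G[y]+e$, and that $y'=y_0+\int_0^t\mathcal G[y']+e'$. Then

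$$
\|y-y'\|\le e^{\Lambda T}\|e-e'\|, \tag{5}
$$

provided the right side is less than one. The bound holds as long as $y'$ exists, so it also rules out blow-up of $y'$.

### B. Ladders

We first define a reduced system, which Sec. V will realize inside Eq. (4). It consists of a *signal* $a\in\mathcal W$ and finitely many auxiliary waves. Each auxiliary wave is described by the Fourier coefficients of its envelope, an element of $\mathcal W$ indexed by an offset $m$.

A *ladder* has levels $p_0,\dots,p_L$. Step $j$ joins $p_{j-1}$ to $p_j$ through two further amplitudes $\alpha_j,\beta_j$. There are two kinds of step.

* In a **spacer**, both $\alpha_j$ and $\beta_j$ are auxiliary waves used in no other step. We call such waves *carriers*.
* In a **port step**, one of them is a carrier. The other, the *anchor*, stands for the sequence $m\mapsto a_{k+m}$, for a specified $k\in\mathbb Z^2$.

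Port steps are never adjacent. Put $Z_j=\alpha_j\bar\beta_j$ and $Z_0=Z_{L+1}=0$. Levels and carriers obey

$$
\begin{aligned}
i\dot p_j&=\mathcal N_t(p_j)+2g\,(Z_jp_{j-1}+\bar Z_{j+1}p_{j+1}),\\
i\dot\alpha_j&=\mathcal N_t(\alpha_j)+2g\,p_j\bar p_{j-1}\beta_j,\\
i\dot\beta_j&=\mathcal N_t(\beta_j)+2g\,p_{j-1}\bar p_j\alpha_j,
\end{aligned} \tag{6}
$$

where the products are taken separately at each $m$. An anchor has no equation of its own. Its coupling term in Eq. (6) is added to the equation for $a_{k+m}$. Summing these terms over all ladders gives

$$
i\dot a=\mathcal N_t(a)+F. \tag{7}
$$

Every initial envelope will be independent of $x$ and proportional to one of the smooth functions $\chi_0,\dots,\chi_{Q-1}$ constructed in Appendix A. These are supported in $\mathcal O$ and satisfy

$$
\hat\chi_j(0)=1\ \text{ for all }j,\qquad \prod_{j=0}^{Q-1}\hat\chi_j(m)=0\ \text{ for all }m\ne0. \tag{8}
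$$

If the path $a$ is prescribed, Eq. (6) determines the force $F$ as a causal functional of $a$. We call a functional $\mathcal F$ *attainable* if, for every $b,\eta>0$, some finite collection of ladders has the following two properties for all paths with $\|a\|\le b$:

* Its equations have uniformly bounded solutions on $[0,T]$.
* Its force differs from $\mathcal F[a]$ by at most $\eta$.

Sums of attainable functionals are attainable. So are limits that are uniform on bounded sets.

### C. The force exerted by an ensemble

**Lemma 1.** *Fix modes $k_1,\dots,k_d$, with repetitions allowed. For each $\mu<d$, let $A_\mu$ denote either $a_{k_\mu}$ or its conjugate. Put $t_0=0$ and $\tau_\mu=t_\mu-t_{\mu-1}$. Let $K$ be continuous on $[0,T]^d$ and vanish unless all $\tau_\mu\ge\tau_*$, for some $\tau_*>0$. Then the force*

$$
\mathcal F[a]_{k_d}(t)=\int K(t_1,\dots,t_{d-1},t)\prod_{\mu<d}A_\mu(t_\mu)\,dt_1\cdots dt_{d-1}, \tag{9}
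$$

*with zero force on every other mode, is attainable.*

*Proof.* Take a ladder with $d$ port steps, anchored in order at $k_1,\dots,k_d$. Place $\ell_\mu\ge Q$ spacers immediately before port step $\mu$, so that $L=d+\sum_\mu\ell_\mu$. Set $A_d=\bar a_{k_d}$. In port step $\mu$, the anchor is $\alpha$ if $A_\mu=a_{k_\mu}$, and $\beta$ otherwise.

**Initial values.** Let $\sigma>0$ be small. The carrier of each port step starts at $\sigma\hat\chi_0$. Both carriers of step $j\le Q$ start at $\sqrt\sigma\,\hat\chi_{j-1}$. The other spacer carriers start at $\sqrt\sigma\,\hat\chi_0$.

For $\zeta\in\mathbb C$, the matrix

$$
\rho^0=\sigma^{-L}\big(|\zeta|\,\mathbb I+\zeta E_{0L}+\bar\zeta E_{L0}\big)
$$

is positive semidefinite, where $E_{ij}$ are matrix units. Write it as a finite sum $\sum_vvv^\dagger$. For each $v$, take $n$ copies of the ladder, each with its own carriers, and set $p_j(0)=n^{-1/2}v_j\hat\chi_0$.

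**Many copies.** Put $q_j=\sqrt n\,p_j$. In Eq. (6), the self-interaction of $q_j$ and the back-action on the carriers now have the coefficient $1/n$. The formula for the total force in terms of $q$ contains no $n$.

At $1/n=0$, the carriers evolve on their own and exist on $[0,T]$ for small $\sigma$. The levels obey the linear equation

$$
i\dot q_j=2g\,(Z_jq_{j-1}+\bar Z_{j+1}q_{j+1}).
$$

Let $U(m,t)$ be its propagator, which is unitary for each $x$. The density matrix of the ensemble is $\rho=|\hat\chi_0(m)|^2U\rho^0U^\dagger$. A port step $j$ exerts the force $2g\rho_{j-1,j}\alpha_j$ if its anchor is $\beta_j$, and $2g\rho_{j,j-1}\beta_j$ otherwise. By Eq. (5), this force is attainable for each fixed small $\sigma$.

**Weak carriers.** Unitarity removes the identity in $\rho^0$ from all off-diagonal entries. Hence

$$
\rho_{j-1,j}=|\hat\chi_0(m)|^2\sigma^{-L}\big(\zeta\,U_{j-1,0}\bar U_{jL}+\bar\zeta\,U_{j-1,L}\bar U_{j0}\big). \tag{10}
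$$

A carrier of initial size $\varepsilon$ changes by $O(\varepsilon^3)$, so $Z_j=\sigma(z_j+O(\sigma))$ with $z_j$ independent of $\sigma$. All error estimates here are uniform in $m$, in $t$, and over bounded signals. At $m=0$, we have $z_j=1$ for a spacer and $z_j=A_\mu$ for port step $\mu$.

The generator is tridiagonal, so the Dyson series gives $U_{ij}=O(\sigma^{|i-j|})$. The second product in Eq. (10) is $O(\sigma^{L+1})$ and can be dropped. The factors of the first are

$$
\begin{aligned}
U_{j-1,0}&=(-2ig\sigma)^{j-1}\Big[\int_{0<t'_1<\dots<t'_{j-1}<t}\prod_{l<j}z_l(t'_l)+O(\sigma)\Big],\\
\bar U_{jL}&=(2ig\sigma)^{L-j}\Big[\int_{0<t'_L<\dots<t'_{j+1}<t}\prod_{l>j}z_l(t'_l)+O(\sigma)\Big].
\end{aligned}
$$

For $m\ne0$, one of $z_1,\dots,z_Q$ vanishes by Eq. (8). These spacers precede every port step. The force at offset $m$ is therefore $O(\sigma)|\hat\chi_0(m)|^2$, and the sum over $m\ne0$ tends to zero.

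For $m=0$, let step $j$ be port step $\nu$, and integrate out the spacer times. The quantity $2g\sigma\rho_{j-1,j}$ converges to

$$
G_\nu(t)=(-1)^{d-\nu}\int_{D_\nu(t)}K_\ell(t_1,\dots,t_d)\prod_{\mu\ne\nu}A_\mu(t_\mu)\,dt_\mu, \tag{11}
$$

where

$$
D_\nu(t)=\{0<t_1<\dots<t_\nu=t>t_{\nu+1}>\dots>t_d>0\},
\qquad
K_\ell=2g\zeta(-2ig)^{L-1}\prod_{\mu=1}^d\frac{\tau_\mu^{\ell_\mu}}{\ell_\mu!}.
$$

To check the sign, note that each group of spacers with $\mu>\nu$ contributes $(-\tau_\mu)^{\ell_\mu}/\ell_\mu!$, and that $L-j=d-\nu+\sum_{\mu>\nu}\ell_\mu$.

We conclude that the force with contributions $G_\nu$ on the modes $k_\nu$, conjugated where the anchor is $\alpha$, is attainable.

**Removing the back-action.** The same kernel appears in Eq. (11) for every $\nu$. The total force is real-linear in this kernel and continuous in its supremum norm.

Since $\zeta$ and the exponents $\ell_\mu\ge Q$ are arbitrary, sums of ladders give every polynomial kernel divisible by $\prod_\mu\tau_\mu^Q$. The function $K/\prod_\mu\tau_\mu^Q$, extended by zero, is continuous. By the Weierstrass theorem, we may therefore replace $K_\ell$ by $K$.

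For $\nu<d$, we have $\tau_{\nu+1}<0$ on $D_\nu(t)$, so $K$ vanishes there. Only $G_d$ survives, and it equals Eq. (9). ∎

### D. Steering the signal

In the variables of Eq. (4), the desired signal is

$$
a^\star_k(t)=e^{2igP_{\rm in}t+i|k|^2t}\,\hat u_k(x,t),\qquad P_{\rm in}=\langle\Psi_{\rm in},\Psi_{\rm in}\rangle.
$$

**Lemma 2.** *For every $\eta>0$ there is a finite collection of ladders such that Eqs. (6) and (7), with $a(0)=\hat\Psi_{\rm in}$, have a solution on $[0,T]$ with $\|a-a^\star\|<\eta$.*

*Proof.* The force needed to follow the target exactly is $F^\star=i\dot a^\star-\mathcal N_t(a^\star)$. It is a continuous path in $\mathcal W$.

Polynomials in $x$ are dense in $\mathcal A$. Since the input modes are independent, each $x_j$ is a real-linear function of finitely many coefficients $a_k(0)$. Thus $F^\star$ can be approximated uniformly by a finite sum $F^1$ of single-mode forces of the form

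$$
f(t)\prod_{\mu<d}A_\mu(0),
$$

where $f$ is a continuous scalar function.

Choose a short reading time $\tau$. In each term, replace $A_\mu(0)$ by $\int\varphi_\mu(t')A_\mu(t')\,dt'$. Here the $\varphi_\mu$ are continuous probability densities with disjoint compact supports, arranged in increasing order inside $(0,\tau)$. Multiply $f$ by a continuous cutoff that rises from zero to one on $[\tau,2\tau]$. The resulting functional $\mathcal F_\tau$ is a sum of functionals (9), so it is attainable.

Now solve Eq. (7) with $F=\mathcal F_\tau[a]$. There is no force on $[0,\tau]$, so $a(t)=a(0)+O(\tau)$ there. This initial segment fixes the force at all later times, and that force differs from $F^1$ by $O(\tau)$ in $L^1(0,T;\mathcal W)$. Apply Eq. (5) with $\mathcal G=-i\mathcal N$, choosing first $F^1$ and then $\tau$. The solution exists on $[0,T]$ and lies within $\eta/2$ of $a^\star$.

Keep $\tau$ fixed. The functional $\mathcal F_\tau$ is causal and Lipschitz on bounded sets. Choose ladders that approximate it on a ball whose radius exceeds the norm of this solution by one. Apply Eq. (5) again, now with $\mathcal G=-i(\mathcal N+\mathcal F_\tau)$. The constant $\Lambda$ does not depend on the ladders, so the signal changes by less than $\eta/2$ if the approximation is good enough. The ladder amplitudes remain bounded while the signal is in the ball. Hence the coupled solution extends to time $T$. ∎

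Let $P_0$ be the sum of the initial powers of all envelopes. We can increase $P_0$ by any amount by adding sufficiently many weak ladders with $L=0$, which exert no force. We use this freedom to arrange that $\omega=2gP_0$ belongs to $(2\pi/T)\mathbb Z$.

## V. Analysis of the full wave equation

The ladders and their initial values are now fixed. Let $y(t)$ denote the solution of the reduced system, including the signal, and write that system as $i\dot y=\mathcal V_t(y)$. It remains to choose a central wave vector $h_v$ for each auxiliary wave $v$.

### A. Placing the waves

Identify $\mathbb Z^2$ with the Gaussian integers. For each step we require

$$
h_{\alpha_j}-h_{p_j}=h_{\beta_j}-h_{p_{j-1}}=i\kappa_j(h_{p_j}-h_{p_{j-1}}), \tag{12}
$$

where an anchor at mode $k$ has $h=k$. The vertices $p_{j-1},p_j,\alpha_j,\beta_j$ then form a rectangle, in this cyclic order, with aspect ratio $\kappa_j$. We call these the *designed* rectangles.

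**Lemma 3.** *Move all anchors to the origin. For every $\kappa_0$ there are integers $\kappa_j>\kappa_0$ and a Gaussian-integer solution $(s_v)$ of Eq. (12) with the following properties. The points $s_v$ are distinct and nonzero. Every right angle formed by three points of $\{0\}\cup\{s_v\}$ is a corner of a designed rectangle.*

The proof is in Appendix B.

For given integer aspect ratios, Eq. (12) also has a Gaussian-integer solution $(o_v)$ with the true anchors. For example, collapse each port rectangle onto its anchor, put the remaining levels at zero, and compute the spacer carriers from Eq. (12). By linearity,

$$
h_v=\lambda s_v+o_v \tag{13}
$$

is a solution with the true anchors for every Gaussian integer $\lambda$.

Let $\iota y\in\mathcal W$ be the sum of the signal and all envelope sequences, each shifted by its $h_v$. This map has norm at most one when the norms of the components of $y$ are added. We define the program by

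$$
\Theta(\mathbf r)=\sum_ve^{ih_v\cdot\mathbf r}\,(\text{initial envelope of }v)(\mathbf r).
$$

It is smooth, supported in $\mathcal O$, and independent of $x$. The exact initial condition is $c(0)=\iota y(0)$.

### B. Unintended processes average out

The path $y$ is compact in the $\ell^1$ norm. Truncating all its components to a large finite box $B$ therefore gives a path $y_B$ that is arbitrarily close to $y$. The resulting changes in $\mathcal N_t(\iota y)$ and $\iota\mathcal V_t(y)$ are small, independently of the placement.

Fix $B$. Measure the offset of a signal mode from the anchor under consideration, and let $\kappa_0$ bound the lengths of all differences of offsets that occur in $y_B$. Apply Lemma 3.

For large $|\lambda|$, the shifted components of $y_B$ have disjoint supports. The last term of Eq. (4) then splits over the components. Consider a term of the sum in Eq. (4), with wave vectors $k_1,k_2,k_3$. Let $s_1,s_2,s_3$ be the points of Lemma 3 to which they belong, with $0$ for the signal. There are four cases.

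**All three points coincide.** The frequency $\Omega$ depends only on the offsets. These terms give the self-interactions $\mathcal N_t$ in Eqs. (6) and (7).

**Exactly one of $s_1,s_3$ equals $s_2$.** Say $s_1=s_2$. Then $m=k_1-k_2$ is fixed and nonzero, and

$$
\Omega/2=\operatorname{Re}[\lambda(s_3-s_2)\bar m]+O(1).
$$

**Neither equals $s_2$, and the points are not a designed corner at $s_2$.** This includes $s_1=s_3$. We have

$$
\Omega/2=|\lambda|^2(s_1-s_2)\cdot(s_3-s_2)+O(|\lambda|),
$$

and the leading coefficient is nonzero by Lemma 3.

**The points are a designed corner at $s_2$.** After exchanging $k_1$ and $k_3$ if necessary,

$$
k_1-k_2=S+m,\qquad k_3-k_2=\pm i\kappa_jS+m'.
$$

Here $S=\lambda(s_1-s_2)+O(1)$, and $m,m'$ are differences of offsets. Thus

$$
\Omega/2=\operatorname{Re}[S(\bar m'\pm i\kappa_j\bar m)]+m\cdot m'.
$$

Since $\kappa_j>|m'|$, the factor multiplying $S$ vanishes only when $m=m'=0$. In that event the three offsets agree and $\Omega=0$. These terms are exactly the couplings in Eqs. (6) and (7). The two orders of $k_1,k_3$ supply the factor two.

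We have shown that $\mathcal N_t(\iota y_B)-\iota\mathcal V_t(y_B)$ is a finite sum of terms of two types. In one, $|\Omega|$ grows like $|\lambda|^2$. In the other, $\Omega=\operatorname{Re}(\lambda z)+O(1)$ with $z\ne0$. Choose a nonzero Gaussian integer $\lambda_0$ with $\operatorname{Re}(\lambda_0z)\ne0$ for these finitely many $z$, and put $\lambda=R\lambda_0$. Every such frequency diverges as the integer $R$ tends to infinity.

The amplitudes multiplying $e^{i\Omega t}$ are continuously differentiable in time and independent of $R$. Integration by parts gives

$$
\sup_{t\le T}\Big\|\int_0^t\big[\mathcal N_{t'}(\iota y_B)-\iota\mathcal V_{t'}(y_B)\big]\,dt'\Big\|=O(1/R).
$$

Choosing first $B$ and then $R$, we find that $\iota y$ solves the integral form of $i\dot c=\mathcal N_t(c)$ with arbitrarily small error. Its norm is bounded independently of both choices. By Eq. (5), the exact solution $c$ exists on $[0,T]$ and is arbitrarily close to $\iota y$.

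### C. The detector amplitudes

For each detector,

$$
\langle\xi_l,e^{i\omega t}\Psi(t)\rangle=e^{-2ig(P-P_0)t}\sum_k\overline{\hat\xi_l(k)}\,e^{-i|k|^2t}c_k(t).
$$

As $R\to\infty$, the overlaps between different waves in $\Psi(0)$ vanish. Hence $P-P_0\to P_{\rm in}$ in $\mathcal A$.

The coefficients $\hat\xi_l(k)$ are bounded, so we may replace $c$ by $\iota y$. They also tend to zero as $|k|\to\infty$. Since $|h_v|\to\infty$ and the envelope paths are compact in $\mathcal W$, the auxiliary waves contribute $o(1)$, uniformly in $t$. Only the signal remains, and by Lemma 2 it is arbitrarily close to $a^\star$. This proves Eq. (3) and the theorem. ∎

## VI. Consequences for self-learning machines

In this section there are $N'$ detector modes, linearly independent over $\mathbb C$.

### A. Arbitrary input-output relations

**Corollary 1.** *Every $f\in C^s(X;\mathbb C^{N'})$ can be approximated arbitrarily well in $C^s(X)$ by the output at time $T$, using a program supported in $\mathcal O$.*

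*Proof.* By density we may assume that $f$ is smooth. Choose smooth functions $\xi'_j$ with $\langle\xi_l,\xi'_j\rangle=\delta_{lj}$. Apply the theorem to

$$
u=(1-t/T)\,\Psi_{\rm in}(x)+(t/T)\sum_jf_j(x)\,\xi'_j.\qquad∎
$$

The detector modes may coincide with the input modes, and $f$ may erase information. The auxiliary waves then provide the pseudo-dissipation discussed in [1].

### B. Emulating the training of a network

Let $f(x,w)$ be a smooth network with real weights $w$, and let $C(y,y_{\rm target})$ be a smooth cost function. Encode both $x$ and $w$ as real amplitudes of orthonormal modes supported outside $\mathcal O$. The ball $X$ now consists of pairs $(x,w)$. Let $X'$ be a smaller concentric ball.

**Corollary 2.** *Fix a number of training steps, bounds on the targets and learning rates, and a tolerance. There is one program with the following property. For every stochastic gradient descent run on $f$ that respects these bounds and remains in $X'$, the corresponding run on the physical output stays within the tolerance of it.*

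*Proof.* Use Corollary 1 with $s=1$ and error $\delta$. Let $\Delta_j$ be the distance between the two weight vectors after $j$ steps, so that $\Delta_0=0$. While both runs remain in $X$, smoothness gives

$$
\Delta_{j+1}\le(1+\Lambda)\Delta_j+\Lambda\delta,
$$

with $\Lambda$ independent of the samples and of $\delta\le1$. For small $\delta$, induction keeps $\Delta_j$ below both the tolerance and the gap between the balls. ∎

In the limit of a weak error signal and a long decay time, HEB performs gradient descent on the physical output [1]. To use it here, we time-reverse the entire field, retain the weight modes, and inject a fresh copy of the program with each sample. The program specifies the architecture and does not depend on the training data. The echoes learn the weights.

### C. Arrays of identical cavities

Consider an $n\times n$ periodic array with nearest-neighbor hopping,

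$$
i\dot\psi_j=-J\sum_{j'\sim j}(\psi_{j'}-\psi_j)+g|\psi_j|^2\psi_j,\qquad J=(n/2\pi)^2.
$$

Sample the initial field at the lattice sites, and replace spatial averages by lattice averages.

**Corollary 3.** *For smooth detector modes and any prescribed accuracy, Corollaries 1 and 2 hold for all sufficiently large arrays of this kind.*

*Proof.* Fix a continuum program. The array solution is the restriction to the lattice of a solution of Eq. (1) in which the dispersion $|k|^2$ is replaced by

$$
J\big[4-2\cos(2\pi k_1/n)-2\cos(2\pi k_2/n)\big].
$$

This converges to $|k|^2$ for each $k$. The linear propagators are isometries of $\mathcal W$, so they converge uniformly on compact sets and for $t\le T$. Duhamel's formula and Gronwall's inequality then give convergence of the nonlinear solutions in $\mathcal W$. Finally, a lattice average is the sum of the Fourier coefficients on $n\mathbb Z^2$, which converges to the coefficient at zero. ∎

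## VII. Conclusions

In the ideal periodic Kerr medium of Eq. (1), the architecture of a learning machine can be supplied as light, together with its weights and data. A program that starts in an arbitrarily small region can produce any continuous input-output relation on a ball, to any accuracy.

The construction is not a practical design. It relies on many waves, accurate cancellations, no loss, and the validity of Eq. (1) at large wave numbers. The detectors must select modes, since an unfiltered intensity measurement would also register the program. Moreover, we construct the program explicitly and do not show that HEB would find it from a random start.

It remains open whether the power and bandwidth can be polynomial in the size of the emulated network. Our proof also leaves open the case of one dimension, where there are no resonant rectangles, and that of finite-energy pulses in the plane, where fast waves escape.

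## Appendix A: Envelopes

After a translation, we may assume that $\mathcal O$ contains $[-2\pi/Q,2\pi/Q]^2$ for some integer $Q\ge3$. Translating the envelopes does not affect Eq. (8). Let $\psi$ be a smooth function on the circle, of mean one, supported in $[-\pi/Q,\pi/Q]$. Define

$$
\hat e_0(m)=\hat\psi(m)\frac{\sin(\pi m/Q)}{\pi m/Q},\qquad
\hat e_j(m)=\hat\psi(m)\frac{\sin(\pi(j-m)/Q)}{\sin(\pi j/Q)}\quad(1\le j<Q).
$$

The function $e_0$ is an average of translates of $\psi$ by at most $\pi/Q$. Every other $e_j$ is a combination of the two translates by $\pm\pi/Q$. All are smooth, have mean one, and are supported in $[-2\pi/Q,2\pi/Q]$.

We have $\hat e_j(m)=0$ whenever $m\ne0$ and $m\equiv j\pmod Q$. Therefore $\chi_j(\mathbf r)=e_j(r_1)e_j(r_2)$ satisfies Eq. (8).

## Appendix B: Proof of Lemma 3

We first allow real coordinates. Starting from the origin, we add points while preserving three properties: the points are distinct, no three are collinear, and every right angle is designed.

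**Port rectangles.** Fix $\kappa_j\ne0$. The three new vertices are distinct nonzero complex multiples of a free parameter $z$, the side joining the two levels.

A violation involving one new point confines $z$ to a finite union of lines and circles. A violation involving two new points and an old point $V\ne0$ confines $V/z$ to such a union. The remaining triples lie within the new rectangle and cause no violation. A generic $z$ is therefore admissible.

**Remaining levels.** Each is a free point and need only avoid finitely many lines and circles.

**Spacers.** Let $V,V'$ be the two levels. They do not belong to a common earlier rectangle. The new points are $V+\Delta$ and $V'+\Delta$, where $\Delta=i\kappa_j(V'-V)$.

As $\kappa_j$ varies, $V+\Delta$ moves along the line $\mathcal L$ through $V$ perpendicular to $VV'$. No other old point lies on $\mathcal L$, because it would form an undesigned right angle with $V$ and $V'$.

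A collinearity or right angle involving $V+\Delta$ and two old points $Y,Y'$ confines $V+\Delta$ to a circle, to the line $YY'$, or to a perpendicular to $YY'$ at one endpoint, say $Y$. This excludes finitely many $\kappa_j$, unless the line is $\mathcal L$. The line $YY'$ cannot be $\mathcal L$. The perpendicular is $\mathcal L$ only if $Y=V$ and $Y'$ lies on $VV'$. Then $Y'=V'$, and the corner is designed. The same argument applies to $V'+\Delta$.

Now take both new points and one old point $Y$. Collinearity, or a right angle at $Y$, occurs for finitely many $\kappa_j$. A right angle at a new point forces $Y=V$ or $Y=V'$, and is designed. Distinctness excludes finitely many further values. Thus an admissible $\kappa_j$ exists.

**Integer coordinates.** All coordinates are polynomials with integer coefficients in the aspect ratios and in the coordinates of the free parameters. The required properties say that finitely many polynomials do not vanish. We have found a real point where their product is nonzero. The product is therefore also nonzero at some integer point whose coordinates all exceed $\kappa_0$. ∎
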